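# When Partitioned Statistics Leave No Ambiguity in Newsvendor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order partitioned statistics describe demand asymmetry in the distributionally robust newsvendor problem. In practice they are estimated from $N$ days of demand for $n$ items. We show that the estimates can determine the entire sample. The ambiguity set then collapses to the empirical distribution, and the robust model is exactly sample average approximation. For $n\ge2$, collapse occurs on a set of samples of positive measure if and only if $N\le 2n-1$. For $N\le n$, it has probability $1-O(1/N)$ in a class of continuous factor models with bounded fourth moments and nondegenerate item-level noise. For i.i.d. bounded demands taking at least three values, collapse is stable under errors in the statistics once $N$ and $n/N$ exceed a constant. For these demands, the ambiguity of the item-by-item model returns when $N/n\to\infty$. The semidefinite relaxation used in practice retains that ambiguity whenever $N/\log n\to\infty$, even when the exact model has none.

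**Keywords:** newsvendor • distributionally robust optimization • partitioned statistics • moment problems

## 1. Introduction

A newsvendor orders quantities $q_1,\dots,q_n$ before observing demand. With unit revenues $p_i>0$ and unit costs $c_i$, the expected profit under a demand distribution $f$ is
$$\Pi(q,f)=E_f\sum_{i=1}^n\big(p_i\min(d_i,q_i)-c_iq_i\big).$$
A distributionally robust newsvendor maximizes the worst case of this profit over a set of distributions. Natarajan, Sim, and Uichanco (2018), henceforth NSU, define the set by the first two moments of the deviations above and below the mean. In their case study they estimate these moments from data and compare the resulting orders with sample average approximation (SAA).

Let $d^1,\dots,d^N\in\mathbb R^n$, $N\ge2$, be a sample with mean $m$ and empirical distribution $\hat f$. Write $z=d-m$, $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and
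$$\phi(z)=(1,z_+,z_-)\in\mathbb R^{2n+1},\qquad M=\frac1N\sum_{k=1}^N\phi(z^k)\phi(z^k)^\top .$$
The ambiguity set of NSU (their Theorem 4.3, with estimates (22) and (24)–(27)) is
$$\mathcal F_N=\{f\text{ on }\mathbb R^n:\ E_f\,\phi\phi^\top=M\}.$$

The comparison with SAA presumes that $\mathcal F_N$ contains something besides $\hat f$. With mean and covariance information this is automatic for a nonconstant sample, because a normal distribution matches the moments. We ask: *how many observations are needed before partitioned statistics leave any ambiguity?* We say that $\mathcal F_N$ *collapses* if $\mathcal F_N=\{\hat f\}$. The robust problem and SAA then coincide for all prices, costs, and ordering constraints.

The main contributions are as follows.

1. *Collapse with no more days than items.* We give a condition on the signs of the deviations under which almost every sample collapses (Theorem 2.1). For a class of correlated demand models, it holds with probability $1-O(1/N)$ whenever $N\le n$ (Theorem 2.2).

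2. *The exact limit of collapse.* For $n\ge2$, an open set of samples collapses when $N\le2n-1$, and almost no sample collapses when $N\ge2n$ (Theorem 3.1).

3. *Stability.* For i.i.d. bounded demands with at least three values, and for $N$ and $n/N$ above a constant, an error $\varepsilon$ in the statistics permits only $O(\sqrt\varepsilon)$ ambiguity per item, with high probability (Theorem 4.1). This covers discrete demand.

4. *Sources of conservatism.* For the same demands, the exact model becomes as conservative as the item-by-item model when $N\gg n$. Its semidefinite relaxation is at least that conservative already when $N\gg\log n$ (Corollary 5.3).

### 1.1. Literature Review

The moment approach to the newsvendor problem begins with Scarf (1958). Delage and Ye (2010) calibrate moment sets from data, and Natarajan and Teo (2017) develop the relaxation that NSU adapt. Proposition 2.1 of NSU contains a uniqueness statement for one item at the extreme value of the semivariance. Later work emphasizes how large moment sets are. Jin et al. (2025) temper them by mixing with SAA, and Cristi et al. (2026) show that even a complete moment sequence can leave severe ambiguity. A Wasserstein model can share its optimizer with SAA (Mohajerin Esfahani and Kuhn 2018, Remark 6.7), but its ambiguity set remains large. We know of no earlier study of when $\mathcal F_N$ is a singleton.

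In the theory of truncated moments, collapse is called determinacy. The kernel of a moment matrix restricts the support (Curto et al. 2008), and di Dio and Schmüdgen (2017) give general determinacy criteria. These criteria do not say how many observations partitioned statistics determine. Johnston et al. (2023) recover generic points of an irreducible variety from their span. Our points lie on a union of $2^n$ affine pieces, so their sign patterns matter.

The matrix $M$ is completely positive. Krone and Kubjas (2021) study rigidity of completely positive factorizations with a fixed number of factors, and Shaked-Monderer (2020) characterizes uniqueness for triangle-free graphs. Here a competing distribution may have any number of atoms, subject to $z_{+i}z_{-i}=0$.

The proofs borrow the link between matchings and generic determinants (Edmonds 1967), the cycle inequality (Barahona and Mahjoub 1986), Hilbert's method of perturbing a sum of squares (see Reznick 2007), the small-ball method (Koltchinskii and Mendelson 2015), and the sine transform of Krivine (1979).

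## 2. Collapse with No More Days Than Items

We write $e$ for the all-ones vector, $e_i$ for unit vectors, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. "Almost every" refers to Lebesgue measure on samples.

Let $\Phi$ have columns $\phi(z^k)$, so that $M=\Phi\Phi^\top/N$. Its rows are $e$ and the vectors $a_i=(z^k_{+i})_k$ and $b_i=(z^k_{-i})_k$ in $\mathbb R^N$. Suppose $E_f\,\phi\phi^\top\preceq\gamma M$. Then $E_f(v^\top\phi)^2=0$ for all $v\in\ker M$, so almost surely $\phi(z)=\Phi\lambda$ for some $\lambda$ with $e^\top\lambda=1$. Since $z_{+i}z_{-i}=0$,
$$(a_i^\top\lambda)(b_i^\top\lambda)=0,\qquad i=1,\dots,n.\tag{1}$$
Each item therefore imposes one equation on $\lambda$.

### 2.1. A Condition on Signs

An item *splits* a set $S$ of days if its demand is above its sample mean on some day in $S$ and below it on another. A sample is *well split* if every $S$ with $|S|\ge2$ is split by at least $|S|$ items.

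**Theorem 2.1.** *For almost every well-split sample and every $\gamma\ge1$,*
$$\{f:E_f\,\phi\phi^\top\preceq\gamma M\}=\Big\{\sum_kw_k\delta_{d^k}:\ 0\le w_k\le\gamma/N,\ \sum_kw_k=1\Big\}.$$
*In particular, $\mathcal F_N$ collapses.*

*Proof.* See Section A.1. □

Inflating the moment matrix in the manner of Delage and Ye (2010) thus admits no new demand scenario. It only replaces the empirical expected loss by an empirical conditional value at risk.

### 2.2. Correlated Demand

A well-split sample must have $N\le n$. Under the next assumption, this inequality is also sufficient with high probability.

**Assumption 1.** Days are i.i.d., and daily demand has a density and mean $\mu$. Conditional on a daily factor $\omega$, the items are independent. There are scales $s_i>0$ and constants $\delta,K>0$ such that, almost surely,
$$P(d_i\ge\mu_i+s_i\mid\omega)\ge\delta,\qquad P(d_i\le\mu_i-s_i\mid\omega)\ge\delta,\qquad E(d_i-\mu_i)^4\le Ks_i^4 .$$

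An example is i.i.d. lognormal noise multiplied by item factors that are independent of the noise, lie in a fixed compact subset of $(0,\infty)$, and are arbitrarily dependent on each other.

**Theorem 2.2.** *Under Assumption 1, if $N\le n$, then $\mathcal F_N$ collapses with probability at least $1-C/N$, where $C$ depends only on $\delta$ and $K$.*

*Proof.* See Section A.2. □

In this regime, a firm that shares its partitioned statistics has in principle disclosed every daily demand vector.

## 3. The Longest History That Partitioned Statistics Can Determine

If $\Phi$ has rank at least $n+2$, then (1) has a continuum of normalized solutions, and the preceding argument stops. Collapse nevertheless persists for histories almost twice as long.

**Theorem 3.1.** *Let $n\ge2$ and $N\ge2$.*

*(a) If $N\ge2n$, then for almost every sample $\mathcal F_N$ contains a distribution other than $\hat f$. If the observations are positive, this distribution can be taken to have positive support.*

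*(b) If $N\le2n-1$, then $\mathcal F_N$ collapses on a nonempty open set of positive samples.*

*Proof.* See Sections A.3 and A.4. □

For part (b), we construct a nonnegative quadratic function of $(z_+,z_-)$ with exactly $2n-1$ zeros, all of which can be moved independently.

The case study of NSU has $n=36$ and $N=62$. It lies between the two thresholds, so our theorems do not decide it. With the same window, 62 or more items fall in the range of Theorem 2.2, and 2 to 31 items fall in the range of Theorem 3.1(a).

## 4. Stability of the Collapse

Statements about almost every sample do not cover discrete demand or inexact statistics. The next result covers both.

**Assumption 2.** The $nN$ demands are i.i.d. from a distribution $\nu$ on $[0,1]$ with at least three support points.

Under this assumption, $C$ and $c$ denote positive constants that depend only on $\nu$.

**Theorem 4.1.** *Under Assumption 2, let $N\ge C$ and $n\ge CN$. With probability at least $1-C\exp(-cn)$, the following holds for all $\varepsilon\in[0,1]$. Every $f$ with $\|E_f\,\phi\phi^\top-M\|\le\varepsilon$ has a coupling $(d,d')$ with $\hat f$ such that*
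$$\frac1nE\|d-d'\|_1\le C\sqrt\varepsilon .$$
*Consequently, $|\Pi(q,f)-\Pi(q,\hat f)|\le Cn\sqrt\varepsilon\max_ip_i$ for every $q$.*

*Proof.* See Section A.5. □

## 5. Conservatism of the Exact Model and of Its Relaxation

Let $\Pi^{\rm joint}(q)$ be the worst-case profit over $\mathcal F_N$. Let $\Pi^{\rm marg}(q)$ be the worst case when only the single-item entries of $M$ are imposed: each item's mean, mean absolute deviation, and two semivariances. Then
$$\Pi^{\rm marg}(q)\le\Pi^{\rm joint}(q)\le\Pi(q,\hat f).$$

Throughout this section, suppose each pair $(z_{+i},z_{-i})$ has a nonsingular sample covariance matrix. Let $\psi_i\in\mathbb R^2$ be an affine image of this pair with sample mean zero and identity sample covariance. The sample covariance of $(\psi_1,\dots,\psi_n)$ is $I+R$, where $R$ has zero diagonal blocks. Let $K_0$ be the largest absolute entry of any $\psi_i$ on the sample.

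### 5.1. The Exact Model

**Proposition 5.1.** *If $\eta=8K_0^2\|R\|\le1$, then for every $q$,*
$$\Pi^{\rm joint}(q)\le(1-\eta)\Pi^{\rm marg}(q)+\eta\,\Pi(q,\hat f).$$

*Proof.* See Section A.6. □

### 5.2. The Semidefinite Relaxation

NSU bound lost revenue by their program (17), with the Boolean quadric polytope relaxed. The program maximizes $\sum_ip_i\big(Y_{+,ii}-Y_{-,ii}-(q_i-m_i)x_i\big)$ subject to
$$\begin{pmatrix}M&(x\ \,Y_+\ Y_-)^\top\\ (x\ \,Y_+\ Y_-)&X\end{pmatrix}\succeq0,\qquad Y_\pm\ge0,\qquad X_{ii}=x_i,$$
$$\max(0,x_i+x_j-1)\le X_{ij}\le\min(x_i,x_j).$$
Let $\Pi^{\rm SDP}(q)$ be $\sum_i(p_im_i-c_iq_i)$ minus this maximum.

Let $\bar m_i$ be the common sample mean of $z_{+i}$ and $z_{-i}$, and let $\theta$ be the largest sample coefficient of variation of these $2n$ variables. Let $\kappa$ be the largest norm of a $2\times2$ block $R_{ij}$.

**Proposition 5.2.** *If $\tau=\frac12\max(\sqrt\kappa,\theta\kappa)\le\frac12$, then for every $q$,*
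$$\Pi^{\rm SDP}(q)\le\Pi^{\rm marg}(q)+\tau\sum_ip_i(2\bar m_i+|q_i-m_i|).$$

*Proof.* See Section A.6. □

Proposition 5.1 needs the whole matrix $R$ to be small, whereas Proposition 5.2 needs only its blocks to be small. This difference separates the two models.

**Corollary 5.3.** *Under Assumption 2, with $n\ge2$ and $p_i\le1$, the following hold uniformly over $q\in[0,1]^n$.*

*(a) If $N/n\to\infty$, then $\Pi^{\rm joint}(q)=\Pi^{\rm marg}(q)+o_P(n)$.*

*(b) If $N/\log n\to\infty$, then $\Pi^{\rm SDP}(q)\le\Pi^{\rm marg}(q)+o_P(n)$.*

*Proof.* See Section A.6. □

For example, take uniform demand on $[0,1]$, $p_i=q_i=1$, and $\log n\ll N\le n$. By Theorem 2.2, with probability tending to one the exact model predicts no lost sales.

The deviations $-\frac13,0,\frac14,1$ with probabilities $\frac38,\frac16,\frac49,\frac1{72}$ match the single-item statistics of the uniform distribution and lose $\frac1{144}$ in sales. Small changes to the probabilities and the negative atom match the sample statistics. The relaxation therefore predicts lost sales of at least $(\frac1{144}-o_P(1))n$. All of this protection comes from the relaxation gap.

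## 6. Conclusion

Whether estimated partitioned statistics define a robust model depends on the number of days relative to the number of items. Under Assumption 1, the exact model is typically SAA when $N\le n$. For $n\ge2$, it can remain SAA on an open set of samples up to $N=2n-1$, and no further. In the collapsed regime, making the semidefinite relaxation exact would remove all of its conservatism.

We have not determined the probability of collapse for a fixed demand distribution when $n<N<2n$. The stability theorem is proved only for independent items.

## Appendix: Proofs

Let $\mathcal C$ be the space of configurations $Z=(z^1,\dots,z^N)$ with $\sum_kz^k=0$. A *cell* is the set of all configurations, centered or not, with a prescribed pattern of nonzero signs in which every item takes both signs. Almost every point of $\mathcal C$ lies in one of the finitely many cells.

### A.1. Proof of Theorem 2.1

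Fix a cell. Consider a square submatrix of $\Phi$ whose rows are chosen from the $a_i$ and $b_i$, at most one per item. Suppose its nonzero positions contain a perfect matching.

Each such row vanishes on at least one day. Hence the nonzero entries of the submatrix are linearly independent coordinates on $\mathcal C$, and its determinant is a nonzero polynomial on $\mathcal C$. Outside a null set, all these submatrices are nonsingular.

Take a well-split sample outside this null set, and suppose $\lambda$ solves (1) with support $S$, where $|S|\ge2$. For every item $i$ that splits $S$, choose $h_i\in\{a_i,b_i\}$ with $h_i^\top\lambda=0$. For a set $U$ of these items, let $T(U)$ be the set of days in $S$ on which some $h_i$, $i\in U$, is positive. Every $T(\{i\})$ is nonempty.

At least $|S|$ items split $S$, so there is an inclusion-minimal nonempty $U$ with $|T(U)|\le|U|$. Minimality gives $|T(U)|=|U|$ and $|T(U')|\ge|U'|$ for all $U'\subseteq U$. By Hall's theorem, $U$ and $T(U)$ are perfectly matched. The equations $h_i^\top\lambda=0$, $i\in U$, therefore force $\lambda=0$ on $T(U)\subseteq S$, a contradiction.

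Thus every solution of (1) has at most one nonzero entry. If $e^\top\lambda=1$, then $\lambda$ is a unit vector, so any admissible $f$ has the form $\sum_kw_k\delta_{d^k}$. If $\Phi\lambda=0$, then $\lambda$ solves (1) and $e^\top\lambda=0$, so $\lambda=0$. Since $\Phi$ is injective, $\Phi\operatorname{diag}(w)\Phi^\top\preceq(\gamma/N)\Phi\Phi^\top$ is equivalent to $w_k\le\gamma/N$ for all $k$. □

### A.2. Proof of Theorem 2.2

It suffices to verify the splitting condition using the first $N$ items. The fourth-moment bound gives $P(|m_i-\mu_i|\ge s_i)\le3K/N^2$. With probability at least $1-3K/N$, all these items satisfy $|m_i-\mu_i|<s_i$.

Call item $i$ *good* for $S$ if $S$ contains a day with $d_i\ge\mu_i+s_i$ and a day with $d_i\le\mu_i-s_i$. On the preceding event, good items split $S$.

Let $|S|=j+1$ and $\rho=\sqrt{1-\delta^2}$, and condition only on the factors. Grouping the days of $S$ into disjoint pairs shows that an item fails to be good with probability at most $\rho^j$, independently across items. Fewer than $j+1$ good items means at least $N-j$ failures. The probability that this happens for some $S$ is at most
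$$\sum_{j=1}^{N-1}\binom N{j+1}\binom Nj\rho^{j(N-j)}\le2N\sum_{l\ge1}\big(N^2\rho^{N/2}\big)^l,$$
where we put $l=\min(j,N-j)$. The bound is exponentially small for large $N$. The sample has a density, so Theorem 2.1 applies. □

### A.3. Proof of Theorem 3.1(a)

A *rescaling* multiplies the positive values and the negative values of each item by separate positive constants. It acts on $\phi$ by an invertible diagonal matrix. Every configuration in a cell can be rescaled into $\mathcal C$.

Fix a cell. For unnormalized weights $w>0$ and $Z$ in the cell, define the polynomial map
$$\mathcal M(w,Z)=\sum_kw_k\phi(z^k)\phi(z^k)^\top .$$
It has $N(n+1)$ arguments. Its values lie in the space $\mathcal L$ of symmetric matrices whose $(+i,-i)$ entries vanish, and $\dim\mathcal L=2n(n+1)+1$.

The rank of the Jacobian does not depend on $w$ and is invariant under rescaling. Its maximum $r$ on the cell is therefore attained in $\mathcal C$, and hence at almost every point of $\mathcal C$ in the cell. Take such a point with distinct $z^k$. The rank is constant near $(e/N,Z)$.

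*Case 1: $r<N(n+1)$.* By the constant rank theorem, other nearby pairs $(w,Z')$ have $\mathcal M(w,Z')=M$. The top-left entry gives $\sum_kw_k=1$, so they define other members of $\mathcal F_N$.

*Case 2: $r=N(n+1)$.* Since $r\le\dim\mathcal L$, we have $N=2n$, and the image of the Jacobian is a hyperplane of $\mathcal L$. Also $\ker M\ne\{0\}$.

Suppose $v,v'\in\ker M$ are independent. The matrices $vv^\top$, $v'v'^\top$, and $vv'^\top+v'v^\top$ are independent and orthogonal to that hyperplane. Some nonzero combination of them is thus orthogonal to all of $\mathcal L$. It is supported on the positions $(+i,-i)$ and their transposes, so its range contains some unit vector $e_{+i}$. Its range lies in $\ker M$, which gives $a_i=0$, a contradiction.

Hence $\ker M$ is spanned by one vector $v$, and the determinant has a nonzero derivative at $M$ in the direction $I\in\mathcal L$. Near $M$, the singular matrices in $\mathcal L$ form a manifold of dimension $2n(n+1)$. The values of $\mathcal M$ are singular because $N=2n$. By the inverse function theorem, they cover a neighborhood of $M$ in this manifold.

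Near $z^1$, the condition $v^\top\phi(z)=0$ is one affine equation in $n\ge2$ variables, and $z^1$ satisfies it. Choose a nearby solution $z^0$ outside the sample. For small $t>0$, the matrix $M-t\phi(z^0)\phi(z^0)^\top$ is singular and lies in $\mathcal L$, so it equals $\mathcal M(w,Z')$ for a nearby pair. Adding an atom of mass $t$ at $z^0$ gives another member of $\mathcal F_N$.

In both cases all atoms are close to observations, so positivity is preserved. □

### A.4. Proof of Theorem 3.1(b)

*Step 1: A linear system.* Put $\sigma_t=e-2(e_1+\dots+e_t)$ for $0\le t\le n-1$. These vectors form a basis of $\mathbb R^n$. Let
$$\Sigma=\{\sigma_0,\pm\sigma_1,\dots,\pm\sigma_{n-1}\},\qquad z^\sigma=\sigma\circ(e-\varepsilon g_\sigma)\quad(\sigma\in\Sigma),$$
with vectors $g_\sigma$ to be chosen. Write $u=z_++z_--e$ and consider
$$H(z)=\tfrac12u^\top\Gamma u+\varepsilon u^\top Bz+\varepsilon h(z).$$
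Here $\Gamma$ is symmetric, $B$ is any square matrix, and $h$ is a polynomial of degree at most two. The function $H$ is a linear combination of entries of $\phi\phi^\top$.

Impose $H(z^\sigma)=0$ and $\sigma\circ\nabla H(z^\sigma)=0$ for $\sigma\in\Sigma$, and divide by $\varepsilon$. This gives a homogeneous linear system in $(\Gamma,B,h)$ whose coefficients are polynomials in $(\varepsilon,g)$. At $\varepsilon=0$ it reads
$$h(\sigma)=0,\qquad B\sigma+\sigma\circ\nabla h(\sigma)-\Gamma g_\sigma=0\qquad(\sigma\in\Sigma).\tag{2}$$

*Step 2: A solution of (2).* Let $\ell(z)=(z_1+z_n)/2$ and
$$h^*(z)=\|z\|^2-2-\sum_{i<n}z_iz_{i+1}+z_1z_n+\ell(z)^2-\ell(z).$$
At a sign vector with $j$ sign changes, $h^*=2j-1+(-1)^j+\ell^2-\ell$. Thus $h^*$ vanishes on $\Sigma$ and is positive on the rest of $\{\pm1\}^n$. For $\sigma=\pm\sigma_t$ with $t\ge1$,
$$\sigma\circ\nabla h^*(\sigma)=2(e_t+e_{t+1})-\sigma\circ\nabla\ell .$$

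Let $\Lambda=\operatorname{diag}(1,\dots,1,\eta)$, and set
$$g^*_{\sigma_0}=0,\qquad g^*_{\pm\sigma_t}=g_t:=\Lambda(e_t+e_{t+1}).$$
For $\eta>0$, system (2) is solved by $h^*$, by $\Gamma^*=2\Lambda^{-1}\succ0$, and by the matrix $B^*$ defined through $B^*\sigma_0=-\nabla h^*(\sigma_0)$ and $B^*\sigma_t=\sigma_t\circ\nabla\ell$ for $t\ge1$.

*Step 3: The equations (2) at $g^*$ are independent for small $\eta$.* By continuity, it suffices to treat $\eta=0$. Suppose multipliers $\alpha_\sigma\in\mathbb R$ and $y_\sigma\in\mathbb R^n$ combine the equations to zero. Below, $s$ and $t$ range over $1,\dots,n-1$.

Varying $B$ gives $\sum_\sigma y_\sigma\sigma^\top=0$. Hence $y_{\sigma_0}=0$ and $y_{\sigma_t}=y_{-\sigma_t}=:y_t$. Varying the linear part of $h$ then gives $\sum_\sigma\alpha_\sigma\sigma=0$. Hence $\alpha_{\sigma_0}=0$ and $\alpha_{\sigma_t}=\alpha_{-\sigma_t}=:\alpha_t$.

Varying the quadratic part of $h$ shows that $\sum_t\big(\sigma_t\circ(y_t+\alpha_te/2)\big)\sigma_t^\top$ is antisymmetric. Since the $\sigma_t$ are independent, there is an antisymmetric matrix $A$ with
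$$y_t=-\tfrac12\alpha_te+\sum_sA_{st}\,\sigma_s\circ\sigma_t.\tag{3}$$
Let $Y$ and $G$ have columns $y_t$ and $g_t$. Varying $\Gamma$ gives
$$YG^\top+GY^\top=0.\tag{4}$$

Let $D$ be the difference matrix, $(Dy)_j=y_j-y_{j+1}$. Then $De=0$, and $D(\sigma_s\circ\sigma_t)=2(e_s-e_t)$ for $s<t$. By (3), the matrix $L=DY$ has off-diagonal entries $2A_{st}\operatorname{sgn}(t-s)$ and zero column sums. In particular, $L$ is symmetric and $Le=0$.

Put $J=DG$. Equation (4) gives $LJ^\top+JL=0$, so $\ker L$ is invariant under $J^\top$. The matrix $J$ is tridiagonal, and its entries adjacent to the diagonal are $\pm1$. Moreover, $(J^\top e)_t=(g_t)_1-(g_t)_n$, so $J^\top e=e_1$ at $\eta=0$. Thus $\ker L$ contains $e_1$, and then successively $e_2,\dots,e_{n-1}$.

It follows that $L=0$ and $A=0$. Now (3) and (4) give $e(G\alpha)^\top+(G\alpha)e^\top=0$, so $G\alpha=0$. The columns of $G$ are independent, and hence all multipliers vanish.

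*Step 4: Perturbation.* Fix a small $\eta>0$. The system of Step 1 has full row rank near $(\varepsilon,g)=(0,g^*)$. It therefore has solutions that tend to $(\Gamma^*,B^*,h^*)$ as $(\varepsilon,g)\to(0,g^*)$.

On the closed orthant of any $\sigma\in\{\pm1\}^n$, we have $z=\sigma\circ(e+u)$. There $H$ is a quadratic in $u$ with Hessian $\Gamma+O(\varepsilon)\succ0$, linear coefficient $O(\varepsilon)$, and constant term $\varepsilon h(\sigma)$. Take $\varepsilon>0$ small and $g$ near $g^*$.

- If $\sigma\notin\Sigma$, the minimum of $H$ is at least $\varepsilon h(\sigma)-O(\varepsilon^2)>0$.
- If $\sigma\in\Sigma$, the unique minimizer is the stationary point $z^\sigma$, where $H=0$.

So $H\ge0$, with exactly the zeros $z^\sigma$.

Take any distribution on these points. Another distribution with the same $E\,\phi\phi^\top$ has $EH=0$, so it is supported on the same points. Its weights are also the same, because the functionals $H\mapsto H(z^\sigma)$ are independent.

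Fixing $\varepsilon$ and varying $g$ gives an open set of configurations with this property. Keep any $N$ of the points, including those for $\pm\sigma_1$, so that every item takes both signs. The property is preserved by rescaling, so it holds on an open set that meets $\mathcal C$. Adding a sufficiently large mean vector completes the proof. □

### A.5. Proof of Theorem 4.1

For $\lambda\in\mathbb R^N$, let $k=k(\lambda)$ be the first index that maximizes $|\lambda_k|$. Put
$$v=\lambda-\lambda_ke_k,\qquad w=e^\top v,\qquad r(\lambda)=\|v\|+|w|,\qquad\bar r=|\lambda_k|+r(\lambda).$$

**Lemma A.1.** *For $N\ge C$ and every $\lambda$, the rows $(a,b)$ of any one item satisfy*
$$P\big(|\min(a^\top\lambda,b^\top\lambda)|\ge c\,r(\lambda)\big)\ge c,\qquad P\big(|a^\top\lambda|\ge c\|\lambda\|\big)\ge c .$$

*Proof.* For the first claim, assume $r=r(\lambda)>0$. Let $a',b'$ be the rows obtained by partitioning at the true mean $\mu$. Their entries have a common mean $\beta>0$. Let $\tilde a,\tilde b$ be their centered versions. Since $a'_tb'_t=0$, the product $X'=(a'^\top\lambda)(b'^\top\lambda)$ has the orthogonal expansion
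$$X'=\beta^2(w^2+2\lambda_kw-\|v\|^2)+\beta\sum_t\lambda_t(e^\top\lambda-\lambda_t)(\tilde a_t+\tilde b_t)+\sum_{s<t}\lambda_s\lambda_t(\tilde a_s\tilde b_t+\tilde a_t\tilde b_s).$$

The variable $\tilde a_t+\tilde b_t$ has positive variance because $\nu$ has at least three support points. The variable $\tilde a_s\tilde b_t+\tilde a_t\tilde b_s$ has variance at least $2\beta^4$. Also, $2\sum_{s<t}\lambda_s^2\lambda_t^2\ge\|\lambda\|^2\|v\|^2$. Keeping only $t=k$ in the middle sum, we obtain
$$\|X'\|_{L^2}\ge c\big(|w^2+2\lambda_kw-\|v\|^2|+|\lambda_kw|+\|\lambda\|\|v\|\big)\ge c\,r\bar r .$$

On the other hand,
$$X'=\lambda_k(a'_k\,b'^\top v+b'_k\,a'^\top v)+(a'^\top v)(b'^\top v).\tag{5}$$
By Hoeffding's inequality, $a'^\top v$ and $b'^\top v$ have $L^8$ norms at most $Cr$. Thus $\|X'\|_{L^4}\le Cr\bar r$, and the Paley–Zygmund inequality gives $P(|X'|\ge cr\bar r)\ge c$.

Now move the partition point to the item's sample mean $m$. We have
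$$(a-a')^\top v=-\int_\mu^m\sum_tv_t1\{d^t>x\}\,dx .$$
The integrand has second moment at most $r^2$ for each $x\in[0,1]$. Cauchy–Schwarz gives
$$E|(a-a')^\top v|\le r\,(E|m-\mu|)^{1/2}\le rN^{-1/4},$$
and the same bound holds for $b$. The $k$th entries change by at most $|m-\mu|$.

Identity (5) also holds for $X=(a^\top\lambda)(b^\top\lambda)$. Hence $(X-X')/(r\bar r)\to0$ in probability as $N\to\infty$, uniformly in $\lambda$. By Markov's inequality, both factors of $X$ are at most $C\bar r$ in absolute value, outside an event whose probability is small for large $C$. With probability at least $c$, both factors are therefore at least $cr$ in absolute value. This proves the first claim.

For the second claim, $a'^\top\lambda$ has $L^2$ norm at least $c(\|\lambda\|+|e^\top\lambda|)\ge c\bar r$ and $L^4$ norm at most $C\bar r$. Also, $E|(a-a')^\top\lambda|\le\bar rN^{-1/4}$. Apply Paley–Zygmund again and use $\bar r\ge\|\lambda\|$. □

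*Uniform bounds.* The events in the lemma are fixed Boolean combinations of at most four half-spaces in $\mathbb R^{2N}$, so they form classes of VC dimension $O(N)$. The items are i.i.d. The expected largest gap between empirical frequencies and probabilities is thus $O(\sqrt{N/n})$ (Vershynin 2018, Theorem 8.3.23). By the bounded differences inequality, with probability at least $1-C\exp(-cn)$,
$$\sum_i\min(a_i^\top\lambda,b_i^\top\lambda)^2\ge cn\,r(\lambda)^2,\qquad\|\Phi\lambda\|^2\ge cn\|\lambda\|^2\qquad\text{for all }\lambda.\tag{6}$$

A matrix with independent, bounded, mean-zero entries has norm $O(\sqrt n+\sqrt N)$ with the same probability (Vershynin 2018, Theorem 4.4.5). Centering at the sample mean is a projection, so $\|Z\|\le C\sqrt n$. Fix a sample with these properties.

*The coupling.* Let $\Delta=E_f\,\phi\phi^\top-M$. Decompose $\phi(z)=\Phi\lambda+\rho$, where $\rho=(\rho_0,\rho_+,\rho_-)\in\ker M$. Then $E_f\,\rho\rho^\top\preceq\varepsilon I$, so $E\|\rho\|^2\le3n\varepsilon$ and $E\rho_0^2\le\varepsilon$.

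Since $\min(z_{+i},z_{-i})=0$, we have $|\min(a_i^\top\lambda,b_i^\top\lambda)|\le\max(|\rho_{+i}|,|\rho_{-i}|)$. By (6), $E\,r(\lambda)^2\le C\varepsilon$.

Put $\xi=\lambda-e_{k(\lambda)}$. From $e^\top\lambda=1-\rho_0$ we get $\|\xi\|\le|\rho_0|+r(\lambda)$, and so $E\|\xi\|^2\le C\varepsilon$. Because $z-z^{k(\lambda)}=Z\xi+\rho_+-\rho_-$,
$$E\|d-d^{k(\lambda)}\|_1\le Cn\sqrt\varepsilon .$$

It remains to control the law of $k(\lambda)$. With $\Phi^\dagger$ the pseudoinverse, $E\lambda\lambda^\top=I/N+\Phi^\dagger\Delta\Phi^{\dagger\top}$. Thus (6) gives $\sum_t|E\lambda_t^2-1/N|\le C\varepsilon$. Also,
$$\sum_t\big|\lambda_t^2-1\{t=k(\lambda)\}\big|\le2\|\xi\|+\|\xi\|^2 .$$
The law of $k(\lambda)$ is therefore within $C\sqrt\varepsilon$ of uniform in total variation. Couple it optimally with a uniform index. Two observations differ by at most $n$ in $\ell_1$, which proves the coupling bound. The profit bound follows because $\min(\cdot,q_i)$ is 1-Lipschitz. □

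### A.6. Proofs for Section 5

Let $f_i$ be any distributions with the sample's single-item statistics. Under $f_i$, the vector $\psi_i$ has mean zero and identity covariance.

*Proof of Proposition 5.1.* If $R=0$, the product of the $f_i$ belongs to $\mathcal F_N$, and the claim follows. Otherwise put $A=2\pi K_0^2R/\eta$, so that $\|A\|=\pi/4$. The operator norm is submultiplicative under $\circ$. Hence the entrywise sine satisfies $\|\sin[A]\|\le\sinh(\pi/4)<1$.

Let $y=(y_1,\dots,y_n)$, with $y_i\in\{\pm1\}^2$, be the sign vector of a centered Gaussian with covariance $I+\sin[A]$. The arcsine identity gives $Ey_iy_j^\top=4K_0^2R_{ij}/\eta$ for $i\ne j$.

Given $y$, draw the items independently, giving item $i$ the density $1+y_i^\top\psi_i/(2K_0)\ge0$ with respect to its empirical marginal. The resulting distribution $g$ has the empirical marginals, and $E_g\psi_i\psi_j^\top=R_{ij}/\eta$ for $i\neq j$. Therefore $(1-\eta)\bigotimes_if_i+\eta g\in\mathcal F_N$. Take the infimum over the $f_i$. □

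*Proof of Proposition 5.2.* Under $f_i$, let $\chi_i$ be the indicator $1\{d_i>q_i\}$, flipped independently with probability $\tau$. Then
$$E\chi_i(d_i-q_i)\ge E(d_i-q_i)^+-\tau(2\bar m_i+|q_i-m_i|).$$
Put $x_i=E\chi_i\in[\tau,1-\tau]$ and $\beta_i=E\chi_i\psi_i$. Bessel's inequality gives $\|\beta_i\|^2\le x_i(1-x_i)\le\frac14$.

Under $\hat f$, define $\chi_i'=x_i+\beta_i^\top\psi_i+\zeta_i$. Here the $\zeta_i$ are centered, independent of everything else, and have variances $x_i(1-x_i)-\|\beta_i\|^2$. Set $X=E\chi'\chi'^\top$ and $Y_\pm=E\chi'z_\pm^\top$. The semidefinite constraint holds, $X_{ii}=x_i$, and $Y_{\pm,ii}=E_{f_i}\chi_iz_{\pm i}\ge0$.

For $i\ne j$, we have $|X_{ij}-x_ix_j|\le\kappa/4\le\tau^2$. Each of the four inequalities on $X_{ij}$ has slack at least $\tau^2$ at the value $x_ix_j$. Finally, $Y_{\pm,ij}\ge(\tau-\theta\kappa/2)\bar m_j\ge0$. The point is feasible, and optimizing over the $f_i$ gives the claim. □

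*Proof of Corollary 5.3.* First partition at the true mean. By Hoeffding's inequality and a union bound, all sample means and all first and second partitioned moments are within $O_P(\sqrt{\log n/N})$ of their expectations. Moving the partition points to the sample means changes these moments by the same order. The population covariance of $(z_{+i},z_{-i})$ is nonsingular because $\nu$ has at least three support points. Hence, when $N/\log n\to\infty$, we have $K_0,\theta=O_P(1)$ and $\kappa=o_P(1)$. Proposition 5.2 gives (b).

When $N/n\to\infty$, the sample covariance of the $2n$ variables partitioned at the true mean has operator-norm error $O_P(\sqrt{n/N})$ (Vershynin 2018, Theorem 4.6.1). Moving the partition points changes their data matrix by Frobenius norm at most $\big(N\sum_i(m_i-\mu)^2\big)^{1/2}=O_P(\sqrt n)$. Thus $\|R\|=O_P(\sqrt{n/N})$, and Proposition 5.1 gives (a). □
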